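\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\def\R{{\mathbb R}}
\def\Sp{{\mathbb S}}
\def\Pb{{\mathbb P}}
\def\Ex{{\mathbb E}}
\def\conv{{\rm conv}\,}
\def\dist{{\rm dist}}
\def\Def{{\rm def}}
\def\diag{{\rm diag}}
\def\tr{{\rm tr}\,}
\def\ST{{\rm s.t.}}

\begin{document}

\title{Polyak's convexity theorem, Yuan's lemma and S-lemma beyond three generators: the sharp error for Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Polyak's theorem beyond three generators}
\institute{}
\maketitle

\begin{abstract}
Song and Xia proved Polyak's convexity theorem, Yuan's lemma and the S-lemma for any number of quadratic forms in $n\ge3$ variables generated by three matrices with a positive definite combination. We determine what remains of these results when the generators are the identity and a fixed number $d\ge3$ of independent $n\times n$ GOE matrices with off-diagonal variance one. With probability tending to one, the Hausdorff distance between their joint numerical range over the unit sphere and its convex hull is
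\[
(1+o(1))\,\frac{d-1}{24}\,\frac{\log n}{\sqrt n},
\]
whereas it is zero for $d\le2$. The same quantity is the least additive error with which Yuan's lemma, and the S-lemma for bilateral constraints on the sphere, hold simultaneously for all normalized systems generated by these matrices. Three forms already attain it. For $d=3$ we also show that the associated random spectrahedron has $n^{1/3+o(1)}$ singular points, in probability and in mean.
\end{abstract}

\section{Introduction}

In 1941, Dines \cite{Dines} proved that two real quadratic forms map $\R^n$ onto a convex set. For $n\ge3$, Brickman \cite{Brickman} obtained the same conclusion on the unit sphere, and Polyak \cite{Polyak} obtained it for three forms with a positive definite linear combination. These theorems underlie Yuan's lemma \cite{Yuan} and the S-lemma \cite{PT}. Following Haeser \cite{Haeser} and P\'olik and Terlaky \cite{PT}, Song and Xia \cite{SX} observed that it is the number of generators that matters. If three matrices have a positive definite combination, then \emph{every} finite system in their span has a convex range and satisfies both lemmas. They deduced a second-order optimality condition with a single multiplier, as well as strong duality under two bilateral constraints, and left open whether the assumption of the former can be relaxed.

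There are counterexamples with four generators \cite[Example 3.7]{Polyak}. There are also many larger spaces for which convexity holds, such as those spanned by diagonal matrices. Gutkin, Jonckheere and Karow \cite{GJK} relate convexity to the multiplicity of the largest eigenvalue in the span, and Barvinok \cite{Barvinok} bounds the nonconvexity of the range of positive definite forms in relative entropy. None of these results tells how large the failure is for a typical space.

For random matrices, the convex hull of the range is close to a ball, see Gerhold and Shalit \cite{GS}. Burer and Ye \cite{BY} and Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK} prove exact or approximate tightness of semidefinite relaxations for classes of random quadratic programs. Amelunxen and B\"urgisser \cite{AB} compute the distribution of the rank of the solution of a random semidefinite program. The work closest to ours is that of Breiding, Kozhasov and Lerario \cite{BKL}, who study the positive semidefinite matrices in the span of the identity and $d$ matrices from the Gaussian orthogonal ensemble (GOE). For $d=3$ they give an integral formula for the mean number of singular points of this spectrahedron. They expect that number to be $o(n^2)$ and leave its order open.

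We keep the quantifier of Song and Xia. The generators $I,A_1,\dots,A_d$ are drawn as in \cite{BKL}, with $d$ fixed, and the system is then chosen in their span in the worst possible way. For $d\le2$ no system causes any error. Our main result is that for $d\ge3$ the joint numerical range over the unit sphere misses its convex hull by $(1+o(1))\varepsilon_n$ in probability, where
\begin{equation}\label{eq:eps}
\varepsilon_n=\frac{d-1}{24}\,\frac{\log n}{\sqrt n}.
\end{equation}
The range has radius about $2\sqrt n$, so the relative error has order $n^{-1}\log n$. We know of no earlier determination of this order.

As a first application, Yuan's lemma holds for all normalized generated systems with error $(1+o(1))\varepsilon_n$, and with no asymptotically smaller error. In particular, the standard second-order necessary condition fails for some program built on a typical space with four generators. As a second application, we obtain the same sharp error for the S-lemma with bilateral constraints on the sphere. The proof also gives the order $n^{1/3+o(1)}$ for the number of singular points considered in \cite{BKL}.

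Section 2 contains the theorem on the range and its proof. Section 3 treats Yuan's lemma and second-order conditions, Section 4 treats the S-lemma and duality, and Section 5 concludes.

{\bf Notations.}
We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $\Delta_m$ for the standard simplex in $\R^m$, and $\Sp$ for the unit sphere of $\R^d$ with its geodesic distance. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms are natural. A GOE matrix is symmetric and has independent centered normal entries on and above the diagonal, of variance $2$ on the diagonal and $1$ elsewhere. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$, and \emph{with overwhelming probability} if its probability is $1-O(n^{-D})$ for every $D$. In asymptotic statements $n$ is large, and the positive constants $c,C$ and those in $O(\cdot)$ depend only on the fixed parameters.

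\section{Polyak's theorem with the sharp error}

We first recall the extension of Polyak's theorem in \cite{SX}. A set of matrices is \emph{generated} by another set if it lies in the span of the latter.

\begin{theorem}[Song and Xia]\label{th:SX}
Let $n\ge3$, and let $B_1,\dots,B_m\in\mathcal S^n$ be generated by three matrices with a positive definite linear combination. Then the set $\{(x^TB_1x,\dots,x^TB_mx):x\in\R^n\}$ is a convex cone.
\end{theorem}

For $A_1,\dots,A_d\in\mathcal S^n$ and $u\in\R^d$, put
\[
A(u)=\sum_{i=1}^du_iA_i,\qquad Q(x)=(x^TA_ix)_{i=1}^d,\qquad W=\{Q(x):|x|=1\},
\]
and define the \emph{convexity defect}
\[
\Def(W)=\max_{y\in\conv W}\dist(y,W).
\]
It vanishes exactly when all systems generated by $I,A_1,\dots,A_d$ have a convex range on $\R^n$. Thus it vanishes if $d\le2$ and $n\ge3$.

For $\omega\in\Sp$, let $\lambda_1(\omega)\ge\dots\ge\lambda_n(\omega)$ be the eigenvalues of $A(\omega)$, and let $g_j=\lambda_j-\lambda_{j+1}$. We call $\omega$ a \emph{crossing} if $g_1(\omega)=0$. Except in Section 2.1, $A_1,\dots,A_d$ are independent GOE matrices.

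\begin{theorem}\label{th:main}
Fix $d\ge3$ and $\eta\in(0,1)$, and let $\varepsilon_n$ be as in \eqref{eq:eps}. With high probability, both of the following hold.
\begin{itemize}
\item[(i)] $\Def(W)\le(1+\eta)\varepsilon_n$.
\item[(ii)] There are orthonormal $\omega,u_1,u_2\in\R^d$ and a point $y^0\in\conv W$ with $\omega^Ty^0=\lambda_1(\omega)$ such that, for all $y\in W$,
\[
|u_i^T(y-y^0)|\le\tfrac12\ \ (i=1,2)\quad\Longrightarrow\quad\omega^T(y^0-y)\ge(1-\eta)\varepsilon_n.
\]
\end{itemize}
In particular, $\Def(W)/\varepsilon_n\to1$ in probability.
\end{theorem}

For $d=3$, the crossings correspond bijectively, through $\omega\mapsto\lambda_1(\omega)I-A(\omega)$, to the singular points of the spectrahedron in \cite{BKL}.

\begin{theorem}\label{th:count}
Let $d=3$ and let $Z_n$ be the number of crossings. For every $\eta>0$, we have $n^{1/3-\eta}\le Z_n\le n^{1/3+\eta}$ with high probability. Moreover, $\Ex Z_n=n^{1/3+o(1)}$.
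\end{theorem}

The plan of the proof is as follows. At a double top eigenvalue, $\conv W$ has an elliptic face, of which only the rim belongs to $W$. If the smaller semi-axis $\sigma$ is large, then $W$ passes below the center at depth about $\sigma^2/(4\sqrt n)$. A semi-axis $\sigma$ has probability about $e^{-\sigma^2}$, and $\Sp$ offers about $n^{(d-1)/6}$ separate trials. This leads to $\sigma^2\sim\frac{d-1}{6}\log n$ and hence to \eqref{eq:eps}. We must also show that higher multiplicities and interior points give nothing worse, and we start with these two issues.

\subsection{Two deterministic lemmas}

Rounding with random signs, as in \cite{NRT}, gives the next inequality with the constant $1/2$. We need the constant $1/4$, which comes from randomizing the weights as well.

\begin{lemma}\label{le:round}
Let $B_1,\dots,B_k\in\mathcal S^p$, and let $y$ lie in the convex hull of $\{(\xi^TB_l\xi)_{l=1}^k:|\xi|=1\}$. Then some unit vector $\xi$ satisfies
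\[
\sum_{l=1}^k(\xi^TB_l\xi-y_l)^2\le\frac14\sum_{l=1}^k\|B_l\|_F^2.
\]
\end{lemma}
\begin{proof}
Write $y_l=\tr B_lX$ with $X\succeq0$ and $\tr X=1$. After restricting to the range of $X$ and changing the orthonormal basis, we have $X=\diag(\mu_1,\dots,\mu_p)$ with all $\mu_i>0$. We may assume $p\ge2$. Let $\pi\in\Delta_p$ have the Dirichlet distribution with parameters $\mu_i$, so that
\[
\Ex\pi_i=\mu_i,\qquad \Ex\pi_i^2=\tfrac12(\mu_i^2+\mu_i),\qquad \Ex\pi_i\pi_j=\tfrac12\mu_i\mu_j\quad(i\ne j).
\]
Put $\xi_i=\pm\sqrt{\pi_i}$ with independent uniform signs. For any $B\in\mathcal S^p$,
\[
\Ex(\xi^TB\xi-\tr BX)^2=\frac12\Big[\sum_i\mu_iB_{ii}^2-\Big(\sum_i\mu_iB_{ii}\Big)^2\Big]+\sum_{i\ne j}\mu_i\mu_jB_{ij}^2.
\]
The bracket is a variance, so it is at most $\frac14(\max_iB_{ii}-\min_iB_{ii})^2\le\frac12\sum_iB_{ii}^2$. Also $\mu_i\mu_j\le\frac14$ for $i\ne j$. The expectation is therefore at most $\frac14\|B\|_F^2$. Summing over $B=B_l$ proves the claim.\qed
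\end{proof}

The second lemma is the star-shapedness argument of Li and Poon \cite{LP}, which rests on a construction of Knill, Laflamme and Viola \cite{KLV}. We repeat it for real matrices.

\begin{lemma}\label{le:star}
If $n>(d+1)^3$, then the maximum defining $\Def(W)$ is attained on the boundary of $\conv W$.
\end{lemma}
\begin{proof}
Choose $(d+1)^2+1$ unit vectors $z_k$ successively, each orthogonal to $z_j,A_1z_j,\dots,A_dz_j$ for all $j<k$. By Tverberg's theorem, the points $Q(z_k)$ split into $d+2$ groups whose convex hulls share a point $\bar y$. In each group, combine the $z_k$ using the square roots of the convex weights. The resulting vectors span a $(d+2)$-dimensional space on which $Q(z)=|z|^2\bar y$.

For any unit $x$, this space contains a unit $z$ orthogonal to $x,A_1x,\dots,A_dx$. Then $Q(\sqrt t\,x+\sqrt{1-t}\,z)=tQ(x)+(1-t)\bar y$ for $t\in[0,1]$. Every $y\in\conv W$ has the form $ty'+(1-t)\bar y$ with $y'$ on the boundary, and so $\dist(y,W)\le t\,\dist(y',W)$.\qed
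\end{proof}

\subsection{Estimates at the spectral edge}

Fix $\alpha\in(0,1/100)$ and put
\[
\tau=\alpha/10,\qquad q=\lceil2d/\alpha\rceil,\qquad h=n^{-1/6},\qquad \rho=hn^{-\alpha},\qquad \delta=hn^{-2\alpha}.
\]
Besides standard Gaussian inequalities \cite{Vershynin} and perturbation theory \cite{Kato}, we use two facts about a GOE matrix.

First, its ordered eigenvalues have density proportional to
\begin{equation}\label{eq:density}
\prod_{i<j}(\lambda_i-\lambda_j)\prod_ie^{-\lambda_i^2/4},
\end{equation}
and its eigenbasis, taken with random signs, is independent of them \cite{AGZ}.

Second, define $\gamma_j$ by $\frac1{2\pi}\int_{\gamma_j}^{2\sqrt n}\sqrt{4n-x^2}\,dx=j$. The rigidity theorem of Erd\H os, Yau and Yin \cite[Theorem 2.2]{EYY} implies that, for each fixed $\tau>0$,
\begin{equation}\label{eq:rigid}
\max_j|\lambda_j-\gamma_j|\le n^\tau h
\end{equation}
with overwhelming probability. We call a spectrum satisfying \eqref{eq:rigid} \emph{rigid}. The numbers $e_j=2\sqrt n-\gamma_j$ satisfy $chj^{2/3}\le e_j\le Chj^{2/3}$. Hence, in a rigid spectrum, $|\lambda_j-2\sqrt n|\le2n^\tau h$ for bounded $j$.

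\begin{lemma}\label{le:sums}
Fix $p$. If the spectrum is rigid, $z>\lambda_{p+1}$ and $|z-2\sqrt n|\le3n^\tau h$, then
\[
\sum_{j>p}\frac1{z-\lambda_j}\ge\sqrt n-Cn^{2\tau}/h.
\]
If also $z-\lambda_{p+1}\ge\rho/8$, then
\[
\sum_{j>p}\frac1{z-\lambda_j}=\sqrt n+O(n^{2\tau}/\rho),\qquad
\sum_{j>p}\frac1{(z-\lambda_j)^2}=O(n^{2\tau}/\rho^2).
\]
\end{lemma}
\begin{proof}
Let $k=\lceil n^{2\tau}\rceil$. For $j>k$ we have $|z-\lambda_j-e_j|\le4n^\tau h\le e_j/2$. Since $\sum_je_j^{-2}\le Ch^{-2}$, it follows that
\[
\sum_{j>k}\Big|\frac1{z-\lambda_j}-\frac1{e_j}\Big|\le Cn^\tau/h,\qquad\sum_{j>k}\frac1{(z-\lambda_j)^2}\le Ch^{-2}.
\]
Comparison of a monotone sum with the integral
\[
\frac1{2\pi}\int_{-2\sqrt n}^{2\sqrt n}\frac{\sqrt{4n-x^2}}{2\sqrt n-x}\,dx=\sqrt n
\]
gives $\sum_{j>k}e_j^{-1}=\sqrt n+O(k^{1/3}/h)$. The terms $1/(z-\lambda_j)$ with $p<j\le k$ are positive. Under the additional assumption they are at most $8/\rho$.\qed
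\end{proof}

\begin{lemma}\label{le:gaps}
For a GOE matrix, a fixed finite nonempty set $J$ of indices, and all $t>0$,
\[
\Pb(\text{the spectrum is rigid and }g_j\le t\text{ for all }j\in J)\le C\,(tn^{2\tau}/h)^{2|J|}.
\]
\end{lemma}
\begin{proof}
We may assume $\theta:=hn^{-2\tau}/t\ge1$. Let $k=\max J$. Consider the linear map on spectra that multiplies $g_j$ by $\theta$ for $j\in J$ and fixes the other gaps and $\lambda_{k+1},\dots,\lambda_n$. Its Jacobian is $\theta^{|J|}$. The part of \eqref{eq:density} that it changes is
\[
\prod_{i<j\le k+1}(\lambda_i-\lambda_j)\ \prod_{i\le k}\psi(\lambda_i),\qquad\psi(z)=e^{-z^2/4}\prod_{j>k+1}(z-\lambda_j).
\]
The first product grows by a factor of at least $\theta^{|J|}$. On the event in question, each $\lambda_i$ moves to the right by at most $khn^{-2\tau}$. Along the way, $(\log\psi)'\ge-Cn^{2\tau}/h$ by Lemma \ref{le:sums}, so the second product loses at most a constant factor. Thus the image of the event has at least $c\theta^{2|J|}$ times the probability of the event. The probability of the image is at most one.\qed
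\end{proof}

Given $\omega\in\Sp$ and $p$, write $A(u)$ for $u\perp\omega$ in an ordered eigenbasis of $A(\omega)$ as
\begin{equation}\label{eq:blocks}
A(u)=\begin{pmatrix}M(u)&\Gamma(u)^T\\ \Gamma(u)&H(u)\end{pmatrix},\qquad M(u)\in\mathcal S^p,
\end{equation}
and put $D_k=\diag(\lambda_k-\lambda_j)_{j>p}$ for $k\le p$. If $\omega$ is fixed and $u$ runs through an orthonormal basis of $\omega^\perp$, then the matrices \eqref{eq:blocks} are independent GOE matrices. They are also independent of the eigenvalues and the eigenbasis of $A(\omega)$.

\begin{definition}
The tuple $(A_1,\dots,A_d)$ is \emph{tame} if the following hold at every $\omega\in\Sp$.
\begin{itemize}
\item[(T1)] The spectrum of $A(\omega)$ is rigid. Each of the ranges $1\le p\le q$ and $q<p\le2q$ contains an index $p$ with $g_p(\omega)\ge\rho$.
\item[(T2)] If $p\le2q$ and $g_p(\omega)\ge\rho/4$, then for all unit $u,w\perp\omega$ and all $k\le p$,
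\begin{gather}
\|M(u)\|\le n^\tau,\qquad \|D_1^{-1/2}H(u)D_1^{-1/2}\|\le n^{1/3+\alpha},\label{eq:MH}\\
\|\Gamma(u)^TD_k^{-1}\Gamma(w)-\sqrt n\,(u^Tw)I\|\le n^{3\tau}/\rho.\label{eq:Gamma}
\end{gather}
\end{itemize}
\end{definition}

\begin{lemma}\label{le:tame}
The tuple is tame with probability at least $1-n^{-d}$. For a tame tuple, $\lambda_1,\dots,\lambda_{q+1}$ are $n^\tau$-Lipschitz on $\Sp$.
\end{lemma}
\begin{proof}
With overwhelming probability, $\|A_i\|\le3\sqrt n$ for all $i$. All eigenvalues are then $C\sqrt n$-Lipschitz on $\Sp$. At the $O(n^{d-1})$ points of an $n^{-1}$-net, apply rigidity with the exponent $\tau/2$, and apply Lemma \ref{le:gaps} with $t=2\rho$ to both ranges of indices. The failure probability at each point is $O(n^{-2q(\alpha-2\tau)})=O(n^{-3d})$. Hence (T1) fails with probability $O(n^{-2d})$.

For (T2), first fix $\omega$ and condition on $A(\omega)$, assuming that its spectrum is rigid and $g_p\ge\rho/8$. Lemma \ref{le:sums} gives
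\[
\tr D_k^{-1}=\sqrt n+O(n^{2\tau}/\rho),\qquad\|D_k^{-1}\|_F=O(n^\tau/\rho).
\]
By linearity it suffices, up to constants, to let $u,w$ run through an orthonormal basis of $\omega^\perp$. The following three bounds hold with overwhelming probability. Gaussian tails give $\|M(u)\|\le n^{\tau/2}$. The Hanson--Wright inequality bounds the left side of \eqref{eq:Gamma} by $Cn^{2\tau}/\rho$. Chevet's inequality and Gaussian concentration, with Lipschitz constant $C/\rho$, give
\[
\|D_1^{-1/2}H(u)D_1^{-1/2}\|\le C(\tr D_1^{-1}\,\|D_1^{-1}\|)^{1/2}+n^\tau/\rho\le Cn^{1/3+\alpha/2}.
\]
Each bound is stronger than required by a power of $n$. Take a union bound over an $n^{-10}$-net of $\Sp$.

To pass from the net to $\Sp$, let $\Pi$ be the projection onto the top $p$ eigenvectors, and let $R_k$ be the inverse of $\lambda_kI-A(\omega)$ on $\ker\Pi$, extended by zero. The three norms in (T2) are those of
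\[
\Pi A(u)\Pi,\qquad R_1^{1/2}A(u)R_1^{1/2},\qquad\Pi A(u)R_kA(w)\Pi-\sqrt n(u^Tw)\Pi.
\]
Suppose $g_p(\omega)\ge\rho/4$, and rotate $\omega,u,w$ through an angle at most $n^{-10}$ so that $\omega$ becomes a net point. The gap stays above $\rho/8$. By their contour integral representations, $\Pi$ and $R_k$ change by $O(n^{-8})$, and so $R_1^{1/2}$ changes by $O(n^{-4})$. The three norms therefore change by $o(1)$. This proves (T2) with overwhelming probability.

Finally, along a unit-speed geodesic, $\lambda_j$ is piecewise analytic with derivative $x^TA(\dot\omega)x$ for some corresponding unit eigenvector $x$. For $j\le q+1$, choose $p>q$ as in (T1). The derivative is then at most $\|M(\dot\omega)\|\le n^\tau$ in absolute value.\qed
\end{proof}

Next we show that the block $M$ is almost constant over distances of order $\delta$. For $w\perp\omega$, let $U_w$ be the rotation of $\R^d$ through the angle $|w|$ that turns $\omega$ towards $w$ and fixes $\{\omega,w\}^\perp$. Put $\omega_w=U_w\omega$.

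\begin{lemma}\label{le:transport}
Let the tuple be tame, $p\le q$ and $g_p(\omega)\ge\rho/2$. For $w\perp\omega$ with $|w|\le\delta$, we have $g_p(\omega_w)\ge\rho/4$. Moreover, the span of the top $p$ eigenvectors of $A(\omega_w)$ has an orthonormal frame $V_w\in\R^{n\times p}$, continuous in $w$, such that for all unit $u\perp\omega$,
\begin{gather}
\|V_w^TA(U_wu)V_w-M(u)\|\le n^{-\alpha/2},\label{eq:tr1}\\
\|V_w^TA(\omega_w)V_w-\diag(\lambda_1(\omega),\dots,\lambda_p(\omega))-M(w)\|\le n^{-\alpha/2}\delta.\label{eq:tr2}
\end{gather}
Here $M$ is the block at $\omega$.
\end{lemma}
\begin{proof}
The first assertion follows from Lemma \ref{le:tame}, because $n^\tau\delta=o(\rho)$. Hence the spectral projection $\Pi$ is smooth on this neighborhood.

Let $w=te$ with $e\perp\omega$ a unit vector, and write $\omega_t=U_{te}\omega$ and $u_t=U_{te}u$. Then $\dot\omega_t=U_{te}e$, $\dot u_t=-(u^Te)\omega_t$ and $u_t^T\dot\omega_t=u^Te$. Start from the eigenvectors at $\omega$ and transport them by Kato's equation $\dot V=\dot\Pi V$. This gives orthonormal frames that depend continuously on $w$. Since $\Pi\dot\Pi\Pi=0$,
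\begin{align}
\frac d{dt}V^TA(\omega_t)V&=V^TA(\dot\omega_t)V,\label{eq:d1}\\
\frac d{dt}V^TA(u_t)V&=V^T\big[\dot\Pi A(u_t)+A(u_t)\dot\Pi-(u^Te)A(\omega_t)\big]V.\label{eq:d2}
\end{align}
Use the blocks \eqref{eq:blocks} at $\omega_t$, and let $\Gamma_i$ be the $i$th column of $\Gamma$. For $i\le p$, the operator $\dot\Pi$ maps the $i$th eigenvector to $(0,D_i^{-1}\Gamma_i(\dot\omega_t))$. For $i,j\le p$, the $(i,j)$ entry of the bracket in \eqref{eq:d2} is thus
\[
\Gamma_i(\dot\omega_t)^TD_i^{-1}\Gamma_j(u_t)+\Gamma_i(u_t)^TD_j^{-1}\Gamma_j(\dot\omega_t)-(u^Te)\lambda_i{\bf 1}_{i=j}.
\]
By \eqref{eq:Gamma} this equals $(u^Te)(2\sqrt n-\lambda_i){\bf 1}_{i=j}+O(n^{3\tau}/\rho)$, which is $O(n^{3\tau}/\rho)$ by rigidity. As $\delta n^{3\tau}/\rho=n^{-7\alpha/10}$, integration gives \eqref{eq:tr1}. Inserting \eqref{eq:tr1} with $u=e$ into \eqref{eq:d1} and integrating gives \eqref{eq:tr2}.\qed
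\end{proof}

\subsection{The range near a supporting hyperplane}

For $X\in\mathcal S^2$, put $\beta(X)=(\frac12(X_{11}-X_{22}),X_{12})^T$. Its length is half the difference of the eigenvalues of $X$, and an orthogonal change of basis acts on it orthogonally. If $g_2(\omega)>0$, take $p=2$ in \eqref{eq:blocks} and define
\[
T_\omega:\omega^\perp\to\R^2,\qquad T_\omega u=\beta(M(u)).
\]
The \emph{slope} $\sigma(\omega)$ is the second singular value of $T_\omega$. It does not depend on the choice of the orthonormal frame. It can be positive only if $d\ge3$, and this is where the number of generators enters.

\begin{lemma}\label{le:shape}
Let the tuple be tame and $\omega\in\Sp$.
\begin{itemize}
\item[(i)] If $\xi$ is a unit eigenvector for $\lambda_1(\omega)$, $r\perp\omega$ and $|r|\le\frac12\log n$, then
\[
\dist(Q(\xi)+r,W)\le(1+o(1))\frac{(|r|+1)^2}{4\sqrt n},
\]
uniformly in all the data.
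\item[(ii)] Let $\omega$ be a crossing with $g_2(\omega)\ge\rho/4$ and $\sigma(\omega)\ge s+2$, where $0\le s\le\log n$. Then the assertion of Theorem \ref{th:main}(ii) holds at $\omega$ with $s^2/(4\sqrt n)$ in place of $(1-\eta)\varepsilon_n$.
\end{itemize}
\end{lemma}
\begin{proof}
In (i) choose $p\le q$ as in (T1), and in (ii) take $p=2$. Write $D=D_1$. Let $\xi\in\R^p$ represent a unit eigenvector for $\lambda_1$, let $z\in\R^{n-p}$ satisfy $z^TDz\le n^{-1/2}\log^2n$, and put $x=(\xi,z)/\sqrt{1+|z|^2}$. For unit $u\perp\omega$, the bound $D\succeq\frac\rho4I$, (T2) and the Cauchy--Schwarz inequality give $|z|^2=O(n^{-1/4})$, $z^TH(u)z=O(n^{-1/7})$ and
\begin{equation}\label{eq:CS}
|2z^T\Gamma(u)\xi|\le(4\sqrt n\,z^TDz)^{1/2}+O(n^{-1/7}).
\end{equation}
Consequently,
\begin{align}
\lambda_1-\omega^TQ(x)&=(1+O(n^{-1/4}))\,z^TDz,\label{eq:normal}\\
u^T(Q(x)-Q(\xi))&=2z^T\Gamma(u)\xi+O(n^{-1/7}).\label{eq:tangent}
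\end{align}

Proof of (i). For $w\perp\omega$ with $|w-r|\le1$, take $z=D^{-1}\Gamma(w)\xi/(2\sqrt n)$. By \eqref{eq:Gamma},
\[
z^TDz=(1+o(1))\frac{|w|^2}{4\sqrt n},\qquad2z^T\Gamma(u)\xi=u^Tw+O(n^{-1/7}).
\]
Let $\Phi(w)$ be the projection of $Q(x)-Q(\xi)$ onto $\omega^\perp$. By \eqref{eq:tangent}, $\Phi(w)=w+O(n^{-1/7})$. Thus $w\mapsto r+w-\Phi(w)$ maps the ball $|w-r|\le1$ continuously into itself. Brouwer's theorem gives $w$ with $\Phi(w)=r$. For this $w$, the points $Q(x)$ and $Q(\xi)+r$ differ only in the direction $\omega$, and \eqref{eq:normal} gives the claim.

Proof of (ii). Let $y^0$ be the average of the values of $Q$ at the top two eigenvectors. Let $u_1,u_2$ be an orthonormal basis of the plane $L={\rm range}(T_\omega^T)\subset\omega^\perp$. For $\xi=(\cos\varphi,\sin\varphi)^T$ we have
\[
Q(\xi)-y^0=T_\omega^T(\cos2\varphi,\sin2\varphi)^T.
\]
This vector lies in $L$ and has length at least $s+2$.

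Suppose that a unit vector $x$ satisfies $\lambda_1-\omega^TQ(x)<s^2/(4\sqrt n)$. Its last $n-2$ coordinates then have squared norm $O(n^{-1/4})$, so $x$ has the form considered at the start of the proof. Let $u\in L$ be the unit vector along $Q(\xi)-y^0$. By \eqref{eq:CS}--\eqref{eq:tangent},
\[
u^T(Q(x)-y^0)\ge(s+2)-s-o(1)>1.
\]
Hence $|u_i^T(Q(x)-y^0)|>\frac12$ for at least one $i\in\{1,2\}$.\qed
\end{proof}

\subsection{Crossings of large slope}

The lower bound requires a rare event to occur in at least one of many strongly dependent directions. We shall produce the event in one direction by resampling finitely many coordinates, and show that the other directions are hardly affected. The scale $h$ at which this happens is familiar from the noise sensitivity of the top eigenvector \cite{BLZ,Chatterjee}. The final count is a switching argument of the kind used for random graphs.

Fix $\omega\in\Sp$ and an orthonormal basis of $\omega^\perp$, and take $p=2$ in \eqref{eq:blocks}. Let $\mathcal F_\omega$ be the $\sigma$-field generated by the eigenbasis of $A(\omega)$, the eigenvalues $\lambda_3(\omega),\dots,\lambda_n(\omega)$, and the blocks $\Gamma$ and $H$. The remaining data are $\lambda_1(\omega),\lambda_2(\omega)$ and $d-1$ blocks $M$. Replace these data by a conditionally independent copy given $\mathcal F_\omega$. We call the resulting tuple $\tilde A$ the \emph{resampling of $A$ at $\omega$}. It has the same law as $A$, and we mark its quantities with a tilde.

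\begin{lemma}\label{le:local}
With overwhelming probability,
\[
|\tilde\lambda_j(v)-\lambda_j(v)|\le n^{-\alpha/2}\delta\qquad(j=1,2,3)
\]
for all $v\in\Sp$ whose component orthogonal to $\omega$ has length at least $hn^{3\alpha}$.
\end{lemma}
\begin{proof}
By an $n^{-2}$-net argument, it suffices to obtain the bound $O(n^{-7\alpha/10}\delta)$ for a fixed $v=(v^T\omega)\omega+\vartheta u$, where $u\perp\omega$ is a unit vector and $\vartheta\ge hn^{3\alpha}$. All estimates below hold with overwhelming probability. In the eigenbasis of $A(\omega)$,
\[
(1-t)A(v)+t\tilde A(v)=\begin{pmatrix}B+tE&\ \vartheta\Gamma^T\\ \vartheta\Gamma&N\end{pmatrix},\qquad0\le t\le1,
\]
where $B,E\in\mathcal S^2$, and $\Gamma=\Gamma(u)$ is a standard Gaussian matrix independent of $N$. Rigidity at $\omega$ and Gaussian tails give $\|E\|\le Cn^\tau(h+\vartheta)\le2Cn^\tau\vartheta$.

Let the columns of $Y$ be the top $k=\lceil n^\tau\rceil$ eigenvectors of $N$. By interlacing and the rigidity of $A(v)$, their eigenvalues are within $Cn^\tau h$ of $2\sqrt n$. The matrix $Y^T\Gamma$ is a standard Gaussian $k\times2$ matrix, so its least singular value is at least one.

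Let $(\xi,\zeta)\in\R^2\times\R^{n-2}$ be a unit eigenvector of the displayed matrix, with an eigenvalue $z$ satisfying $|z-2\sqrt n|\le3n^\tau h$. The equation $\vartheta Y^T\Gamma\xi=Y^T(zI-N)\zeta$ gives $|\xi|\le Cn^\tau h/\vartheta$. Hence
\[
|\xi^TE\xi|\le Cn^{3\tau}h^2/\vartheta\le Cn^{-7\alpha/10}\delta.
\]
This bounds the derivative in $t$ of each ordered eigenvalue while it stays within $3n^\tau h$ of $2\sqrt n$. The top three eigenvalues start within $2n^\tau h$ of $2\sqrt n$, so they remain in that window for $0\le t\le1$. Integration completes the proof.\qed
\end{proof}

\begin{proposition}\label{pr:steep}
Let $d\ge3$ and $\kappa\ge0$ be fixed, and suppose that
\[
\nu:=\frac{d-1}6-\kappa-(3d+4)\alpha>0.
\]
With high probability, there are at least $n^\nu$ crossings $\omega$ with $g_2(\omega)\ge\rho/4$ and $\sigma(\omega)\ge\sqrt{\kappa\log n}+2$.
\end{proposition}
\begin{proof}
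Let $Z$ be the number of such crossings, possibly infinite, and put $s=\sqrt{\kappa\log n}+5$. In a spherical cap of radius $1/2$, choose a $3hn^{3\alpha}$-separated set $\mathcal N$ with $|\mathcal N|\asymp n^{(d-1)(1/6-3\alpha)}$. Define
\[
\mathcal E_\omega=\{g_1(\omega)\le\delta,\ g_2(\omega)\ge\rho,\ \sigma(\omega)\ge s\},\qquad X=\sum_{\omega\in\mathcal N}{\bf 1}_{\mathcal E_\omega}.
\]

\emph{Step 1: the probability of one trial.}
Given $\mathcal F_\omega$, the pair $(\lambda_1,\lambda_2)$ has density proportional to $(\lambda_1-\lambda_2)\psi(\lambda_1)\psi(\lambda_2)$ on $\lambda_1>\lambda_2>\lambda_3$, where $\psi(z)=e^{-z^2/4}\prod_{j\ge3}(z-\lambda_j)$. Let $J=[\lambda_3+\rho,\lambda_3+hn^\alpha]$. By rigidity and Lemma \ref{le:gaps}, $\Pb(\lambda_1,\lambda_2\in J)\to1$. Therefore $\Pb(\lambda_1,\lambda_2\in J\mid\mathcal F_\omega)\ge\frac12$ with high probability.

The function $\psi_J=\psi{\bf 1}_J$ is log-concave. Hence $a(t)=\int\psi_J(z)\psi_J(z+t)\,dz$ is even and log-concave, and so it is nonincreasing for $t\ge0$. It follows that
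\[
\Pb(g_1\le\delta\mid\mathcal F_\omega,\ \lambda_1,\lambda_2\in J)=\frac{\int_0^\delta ta(t)\,dt}{\int_0^{hn^\alpha}ta(t)\,dt}\ge\Big(\frac\delta{hn^\alpha}\Big)^2=n^{-6\alpha}.
\]
The matrix of $T_\omega$ is a standard Gaussian $2\times(d-1)$ matrix, independent of $\mathcal F_\omega,\lambda_1,\lambda_2$. If its first two columns are entrywise within $\frac12$ of $(s+1)I$, then $\sigma(\omega)\ge s$. This has probability at least $ce^{-(s+3/2)^2}$. Thus there is a number $\pi_n=n^{-\kappa-6\alpha-o(1)}$ such that
\begin{equation}\label{eq:trial}
\Pb(\mathcal E_\omega\mid\mathcal F_\omega)\ge\pi_n
\end{equation}
outside an event of probability $o(1)$, uniformly in $\omega$.

\emph{Step 2: comparison of the two tuples.}
Let $\tilde A$ be the resampling at $\omega\in\mathcal N$. Suppose that $A$ and $\tilde A$ are tame and that the conclusion of Lemma \ref{le:local} holds. These conditions fail with probability at most $3n^{-d}$. We claim that they imply
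\begin{equation}\label{eq:switch}
\tilde X\le Z+1.
\end{equation}
Let $v\in\mathcal N\setminus\{\omega\}$ be such that $\tilde A$ satisfies $\mathcal E_v$. Lemma \ref{le:local} applies throughout the $\delta$-neighborhood of $v$. In particular, $g_1(v)\le2\delta$ and $g_2(v)\ge\rho/2$. Apply Lemma \ref{le:transport} at $v$ with $p=2$. The continuous function $b(w)=\beta(V_w^TA(v_w)V_w)$ satisfies, uniformly for $|w|\le\delta$,
\begin{equation}\label{eq:cone}
b(w)=b(0)+T_vw+o(\delta),\qquad|b(w)|=\tfrac12g_1(v_w),\qquad|b(0)|\le\delta.
\end{equation}
The same holds for $\tilde A$, with $|\tilde b(0)|\le\delta/2$. Lemma \ref{le:local} gives $|b(w)|=|\tilde b(w)|+o(\delta)$. Hence $|T_vw|\ge|\tilde T_vw|-2\delta$ whenever $|w|=\delta$. By the max--min formula for singular values, $\sigma(v)\ge s-2\ge3$.

The pseudoinverse $T_v^+$ therefore has norm at most $1/3$. By \eqref{eq:cone}, the map $w\mapsto w-T_v^+b(w)$ sends the disk $|w|\le\delta$ in ${\rm range}(T_v^T)$ into itself. At a fixed point $b(w)=0$, so $v_w$ is a crossing of $A$. Lemma \ref{le:transport} gives $g_2(v_w)\ge\rho/4$ and $\sigma(v_w)\ge\sigma(v)-o(1)\ge s-3$. Thus $v_w$ is counted by $Z$. Different points $v$ give different crossings, which proves \eqref{eq:switch}.

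\emph{Step 3: summation.}
Conditional independence, \eqref{eq:trial} and \eqref{eq:switch} give, for each $\omega\in\mathcal N$,
\begin{align*}
\pi_n\big(\Pb(Z<n^\nu)-o(1)\big)&\le\Ex\big[{\bf 1}_{Z<n^\nu}\,\Pb(\mathcal E_\omega\mid\mathcal F_\omega)\big]\\
&=\Pb(Z<n^\nu,\ \tilde A\text{ satisfies }\mathcal E_\omega)\\
&\le\Pb(\mathcal E_\omega,\ X\le n^\nu+1)+3n^{-d}.
\end{align*}
The last line uses that $\tilde A$ has the law of $A$. Its sum over $\mathcal N$ equals $\Ex[X{\bf 1}_{X\le n^\nu+1}]+o(1)\le n^\nu+2$. Since $\pi_n|\mathcal N|=n^{\nu+\alpha-o(1)}$, we conclude that $\Pb(Z<n^\nu)\to0$.\qed
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[of Theorem \ref{th:main}]
For (ii), take $\kappa=(1-\eta)(d-1)/6$ and choose $\alpha$ so small that $\nu>0$. Apply Proposition \ref{pr:steep} and then Lemma \ref{le:shape}(ii) with $s=\sqrt{\kappa\log n}$. The resulting depth is $s^2/(4\sqrt n)=(1-\eta)\varepsilon_n$. Note that (ii) implies $\dist(y^0,W)\ge(1-\eta)\varepsilon_n$.

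For (i), take a $\delta$-net of $\Sp$ with $O(n^{(d-1)(1/6+2\alpha)})$ points. At a net point $v$, use \eqref{eq:blocks} with $p=q$, and let $u$ run through an orthonormal basis of $v^\perp$. Then $\sum_u\|M(u)\|_F^2$ is twice a chi-square variable with a fixed number of degrees of freedom. It exceeds $t$ with probability $e^{-t/4+o(t)}$ as $t\to\infty$. With high probability, the tuple is therefore tame and all net points satisfy
\begin{equation}\label{eq:chi}
\frac14\sum_u\|M(u)\|_F^2\le(d-1)\Big(\frac16+3\alpha\Big)\log n.
\end{equation}

Let $y$ be a boundary point of $\conv W$, with outer unit normal $\omega$. Then $y$ is a convex combination of points $Q(\xi)$ with $\xi$ a unit vector in the top eigenspace $F$ of $A(\omega)$. Choose a net point $v$ within $\delta$ of $\omega$, and $p\le q$ with $g_p(v)\ge\rho$. By Lemma \ref{le:transport}, $g_p(\omega)>0$, so $F$ lies in the span of the top $p$ eigenvectors at $\omega$. Compression does not increase the Frobenius norm. By \eqref{eq:tr1}, the compressions to $F$ of the matrices $A(u)$, with $u$ in an orthonormal basis of $\omega^\perp$, thus satisfy \eqref{eq:chi} up to a factor $1+o(1)$.

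Lemma \ref{le:round} now gives a unit $\xi\in F$ for which $r=y-Q(\xi)$ is orthogonal to $\omega$ and
\[
|r|^2\le(1+o(1))(d-1)\Big(\frac16+3\alpha\Big)\log n.
\]
By Lemma \ref{le:shape}(i), $\dist(y,W)\le(1+18\alpha+o(1))\varepsilon_n$, uniformly in $y$. Take $18\alpha<\eta$ and apply Lemma \ref{le:star}.\qed
\end{proof}

\begin{proof}[of Theorem \ref{th:count}]
Proposition \ref{pr:steep} with $\kappa=0$ and small $\alpha$ gives the lower bound with high probability, and hence in mean.

For the upper bound, let $\Omega_t$ be the set of $\omega\in\Sp$ with rigid spectrum and $g_1(\omega)\le t$. For a tame tuple, $\Omega_t$ contains the cap of radius $t/(2n^\tau)$ about every crossing. Fatou's lemma, Fubini's theorem and Lemma \ref{le:gaps} yield
\[
\Ex[Z_n{\bf 1}_{\rm tame}]\le Cn^{2\tau}\liminf_{t\downarrow0}t^{-2}\,\Ex\,{\rm area}(\Omega_t)\le Cn^{1/3+6\tau}.
\]
A generic four-dimensional space of complex symmetric matrices contains $\binom{n+1}3$ matrices of corank at least two, up to scaling; see \cite{ORSV}. By congruence, the same holds for a generic space containing $I$. Hence $Z_n\le n^3$ almost surely, and the tuples that are not tame contribute at most one to $\Ex Z_n$. Since $\tau$ can be arbitrarily small, the bound on the mean follows. Markov's inequality gives the bound in probability.\qed
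\end{proof}

\begin{remark}
The constant in Lemma \ref{le:round} is optimal. The forms $\xi_1^2-\xi_2^2$ and $2\xi_1\xi_2$ give equality at $y=0$. The crossings in Step 1 of Proposition \ref{pr:steep} imitate this example, which is why the two bounds in Theorem \ref{th:main} agree.
\end{remark}

\section{Yuan's lemma with the sharp error and its application}

Yuan's lemma \cite{Yuan} is the case $m=2$ of the following result from \cite{SX}, which we state on the whole space.

\begin{theorem}[Song and Xia]\label{th:SXY}
Under the assumptions of Theorem \ref{th:SX}, $\max_ix^TB_ix\ge0$ holds for all $x\in\R^n$ if and only if $\sum_it_iB_i\succeq0$ for some $t\in\Delta_m$.
\end{theorem}

An additive error in this statement needs a unit. We call the members of
\[
\mathcal B=\{cI+A(u):c\in\R,\ |u|\le1\}
\]
\emph{normalized}. Every matrix generated by $I,A_1,\dots,A_d$ has a positive multiple in $\mathcal B$, and positive scaling does not affect either condition in Theorem \ref{th:SXY}.

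It is convenient to restate Theorem \ref{th:main}(ii). The matrices
\[
G_0=\lambda_1(\omega)I-A(\omega),\qquad G_i=A(u_i)-(u_i^Ty^0)I\quad(i=1,2)
\]
belong to $\mathcal B$, and $G_0\succeq0$. Since $y^0\in\conv W$, there is $X_0\succeq0$ with
\begin{equation}\label{eq:X0}
\tr X_0=1,\qquad\tr G_iX_0=0\quad(i=0,1,2).
\end{equation}
For unit vectors $x$, however,
\begin{equation}\label{eq:pocket}
|x^TG_ix|\le\tfrac12\ \ (i=1,2)\quad\Longrightarrow\quad x^TG_0x\ge(1-\eta)\varepsilon_n.
\end{equation}

\begin{theorem}\label{th:yuan}
Fix $d\ge3$ and $\eta\in(0,1)$, and let $A_1,\dots,A_d$ be independent GOE matrices. With high probability, both of the following hold.
\begin{itemize}
\item[(a)] For every $m$ and all $B_1,\dots,B_m\in\mathcal B$ with $\max_ix^TB_ix\ge0$ on $\R^n$, there is $t\in\Delta_m$ such that $\sum_it_iB_i\succeq-(1+\eta)\varepsilon_nI$.
\item[(b)] There are $B_1,B_2,B_3\in\mathcal B$ with $\max_ix^TB_ix>0$ for all $x\ne0$, such that $\lambda_{\min}(\sum_it_iB_i)\le-(1-\eta)\varepsilon_n$ for all $t\in\Delta_3$.
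\end{itemize}
\end{theorem}
\begin{proof}
Proof of (a). Write $B_i=c_iI+A(w_i)$ with $|w_i|\le1$. The function $\phi(y)=\max_i(c_i+w_i^Ty)$ is $1$-Lipschitz and nonnegative on $W$. By the minimax theorem,
\[
\max_{t\in\Delta_m}\lambda_{\min}\Big(\sum_it_iB_i\Big)=\min_{y\in\conv W}\phi(y)\ge-\Def(W).
\]
Now apply Theorem \ref{th:main}(i).

Proof of (b). Use \eqref{eq:X0} and \eqref{eq:pocket} with $\eta/2$ in place of $\eta$. Put $a=n^{-1/4}$ and
\[
B_j=\sqrt{1-a^2}\,G_0+a\Big(\cos\frac{2\pi j}3\,G_1+\sin\frac{2\pi j}3\,G_2\Big)-(1-\eta)\varepsilon_nI,\qquad j=1,2,3.
\]
These matrices are normalized because $\omega,u_1,u_2$ are orthonormal. For a unit $x$, let $r=(x^TG_1x,x^TG_2x)$. Then
\[
\max_jx^TB_jx\ge\sqrt{1-a^2}\,x^TG_0x+\frac a2|r|-(1-\eta)\varepsilon_n.
\]
If $|r|\le\frac12$, the right side is positive by \eqref{eq:pocket}. Otherwise it is positive because $G_0\succeq0$ and $a/4>\varepsilon_n$. Finally, $\tr B_jX_0=-(1-\eta)\varepsilon_n$ for each $j$, which bounds the least eigenvalue of every convex combination.\qed
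\end{proof}

We turn to nonlinear programs with twice continuously differentiable data. At a local minimizer satisfying the Mangasarian--Fromovitz constraint qualification (MFCQ), the Lagrange multipliers form a nonempty polytope. For each critical direction, some multiplier makes the Hessian of the Lagrangian nonnegative in that direction \cite{BS}. A single multiplier need not serve all directions \cite{Anitescu}. Song and Xia show that one does serve a critical subspace of dimension at least three, provided that the Hessians are generated by three matrices with a positive definite combination.

\begin{corollary}
On the event of Theorem \ref{th:yuan}, the following hold.
\begin{itemize}
\item[(i)] Consider a local minimizer satisfying MFCQ whose critical cone contains a subspace $K$, identified isometrically with $\R^n$. Suppose that the Hessians of the Lagrangian at the vertex multipliers, restricted to $K$, belong to $\mathcal B$. Then for some multiplier the restricted Hessian is at least $-(1+\eta)\varepsilon_nI$.
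\item[(ii)] There is such a program in $\R^{n+1}$, with three inequality constraints and a strict local minimizer, for which every restricted Hessian has an eigenvalue at most $-(1-\eta)\varepsilon_n$. Its full Hessians are generated by $I_{n+1}$ and the matrices $\diag(A_i,0)$.
\end{itemize}
\end{corollary}
\begin{proof}
The Hessian is affine in the multiplier, so (i) follows from Theorem \ref{th:yuan}(a) applied to the vertices. For (ii), take $B_j=c_jI+A(w_j)$ from Theorem \ref{th:yuan}(b), and consider
\[
\min\ z\qquad\ST\quad\tfrac12(x^TB_jx+c_jz^2)-z\le0,\quad j=1,2,3.
\]
A feasible point near the origin with $z\le0$ has $x^TB_jx\le2z-c_jz^2\le0$ for all $j$. This forces $x=0$, and then $z=0$. Hence the origin is a strict local minimizer. MFCQ holds with the direction $(0,1)$, the multiplier set is $\Delta_3$, and the critical cone is $K=\R^n\times\{0\}$. The Hessian at the $j$th vertex is $c_jI_{n+1}+\diag(A(w_j),0)$, and its restriction to $K$ is $B_j$.\qed
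\end{proof}

\section{An S-lemma with the sharp error and its application}

Song and Xia use their S-lemma to prove strong duality under two bilateral quadratic constraints, assuming a Slater condition and the generation hypothesis. One of the two constraints may be $|x|^2=1$. We keep that constraint and allow any number of others. For $B_0,\dots,B_m\in\mathcal B$, real bounds $l_i\le r_i$ and $\epsilon\ge0$, consider
\[
({\rm P}_\epsilon)\qquad
\begin{array}{cl}
\min&x^TB_0x\\
\ST&|x|^2=1,\quad l_i-\epsilon\le x^TB_ix\le r_i+\epsilon,\quad i=1,\dots,m.
\end{array}
\]
Write $v(\cdot)$ for optimal values, with the value $+\infty$ for an infeasible minimization problem. The Lagrangian dual of $({\rm P}_0)$ has the value
\[
v({\rm D})=\sup_{\mu,\mu'\in\R^m_+}\Big\{\lambda_{\min}\Big(B_0+\sum_i(\mu_i-\mu_i')B_i\Big)+\sum_i(\mu_i'l_i-\mu_ir_i)\Big\}.
\]
An exact S-lemma would give $v({\rm D})=v({\rm P}_0)$. Part (c) below says that a lower bound valid under slightly widened constraints can be certified by multipliers up to a small loss. Part (d) says that this loss cannot be reduced, even if the constraints are widened by a constant.

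\begin{theorem}\label{th:S}
Fix $d\ge3$ and $\eta\in(0,1)$, and let $A_1,\dots,A_d$ be independent GOE matrices. With high probability, both of the following hold.
\begin{itemize}
\item[(c)] For every $m$, all $B_0,\dots,B_m\in\mathcal B$ and all bounds $l_i\le r_i$,
\[
v({\rm P}_\epsilon)-\epsilon\le v({\rm D})\le v({\rm P}_0),\qquad\text{where }\epsilon=(1+\eta)\varepsilon_n.
\]
\item[(d)] There is an instance with $m=2$, in which some unit vector satisfies both bilateral constraints of $({\rm P}_0)$ strictly, such that
\[
v({\rm P}_0)\ge v({\rm P}_{1/4})\ge v({\rm D})+(1-\eta)\varepsilon_n.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Write $B_i=c_iI+A(w_i)$ with $|w_i|\le1$. Since $\conv W$ is compact, the minimax theorem gives
\begin{equation}\label{eq:dual}
v({\rm D})=\min\{c_0+w_0^Ty:\ y\in\conv W,\ l_i\le c_i+w_i^Ty\le r_i,\ i=1,\dots,m\}.
\end{equation}

Proof of (c). The second inequality is weak duality. For the first, we may assume that \eqref{eq:dual} has a minimizer $y$. By Theorem \ref{th:main}(i), there is a unit $x$ with $|Q(x)-y|\le\epsilon$. It is feasible for $({\rm P}_\epsilon)$, and its objective value is at most $v({\rm D})+\epsilon$.

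Proof of (d). Take $B_i=G_i$ for $i=0,1,2$, with $l_i=-\frac14$ and $r_i=\frac14$. The point $y^0$ is feasible in \eqref{eq:dual} with value zero, and $G_0\succeq0$, so $v({\rm D})=0$. By \eqref{eq:pocket}, $v({\rm P}_{1/4})\ge(1-\eta)\varepsilon_n$. Finally, \eqref{eq:X0} and Brickman's theorem give a unit $x$ with $x^TG_1x=x^TG_2x=0$.\qed
\end{proof}

\begin{remark}
Counting the sphere, the instance in (d) has three bilateral constraints, one more than in \cite{SX}. Thus, for $d=3$, a typical space with four generators contains a strictly feasible instance of this size with a positive duality gap.
\end{remark}

\section{Conclusion}

For the identity and a fixed number $d\ge3$ of GOE matrices, the convexity theorem, Yuan's lemma and the S-lemma of \cite{SX} each fail, with high probability, for some generated system. They hold for all normalized systems on the sphere up to the error $(1+o(1))(d-1)\log n/(24\sqrt n)$, and this error is attained. Our proof uses the Gaussian law through the independence of $A(\omega)$ and its tangential derivatives, and it keeps $d$ fixed. We do not know whether the same constant holds for other Wigner ensembles, or how fast $d$ may grow with $n$ before the formula changes.

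\end{document}
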